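# Follow-the-Perturbed-Leader with Fréchet-type Tails: A Short Proof of Adversarial Optimality and Best-of-Both-Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that Follow-the-Perturbed-Leader (FTPL) with Fréchet-type perturbations of index $\alpha>1$ has regret $O(\sqrt{KT})$ in adversarial $K$-armed bandits, a theorem of Lee, Honda, Ito and Oh (2024). Existing proofs control each arm by finding the worst loss configuration for a ratio of integrals. We instead control the sum over the arms, using a union bound and Hölder's inequality. The argument needs only an upper bound on the density and a lower bound on the tail, so the original conditions on $f'$ and $f/F$ can be dropped. One further estimate yields the regret inequality familiar from Tsallis-INF, and with it both stochastic theorems of Lee et al., including the Best-of-Both-Worlds guarantee for $\alpha=2$.

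## 1 Introduction

A learner in a multi-armed bandit chooses one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. The best possible regret has order $\sqrt{KT}$ against an adversary (Auer et al., 2002; Audibert and Bubeck, 2009) and is logarithmic in $T$ for i.i.d. losses (Lai and Robbins, 1985). A policy that attains both rates without knowing the regime has the Best-of-Both-Worlds (BOBW) property (Bubeck and Slivkins, 2012). The standard example, Tsallis-INF (Zimmert and Seldin, 2021), solves an optimization problem in every round.

FTPL replaces that optimization by random noise. Abernethy et al. (2015) obtained regret $O(\sqrt{KT\log K})$ through the hazard rate of the noise, and Kim and Tewari (2019) suggested Fréchet-type tails as the way to remove the logarithm. Honda et al. (2023) proved BOBW for the Fréchet distribution of shape 2. Lee et al. (2024) then proved adversarial optimality for a large class $\mathfrak D_\alpha$ with any $\alpha>1$, and BOBW for $\mathfrak D_2$.

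The hard step in these proofs is to bound the logarithmic derivative of an arm's selection probability. One shows that a ratio of integrals is monotone in the other arms' losses, moves those losses to an extremal configuration, and estimates the result with incomplete Gamma or Beta functions. The stochastic bounds additionally require good and bad events, a regret lower bound on each, and a truncation of the loss estimator.

Zhan et al. (2025) simplified the regret decomposition (see also Kim et al., 2025), and we use their form of it. To our knowledge, later work retains the arm-by-arm ratio bound. Lee et al. (2025) extend it to two-sided noise, Lee et al. (2026) build surrogate probabilities on it for Pareto noise, and Chen and Honda (2026) carry the extremal reduction to matroids for Fréchet and Pareto noise.

**Contribution.** We prove all three theorems of Lee et al. (2024), for the same policy and learning rates and under weaker assumptions. The proof has no monotonicity lemma, extremal configuration or special-function estimate. Lemma 7 replaces them by bounding the stability of the non-leading arms in aggregate, in terms of their true selection probabilities. For the stochastic bounds, Lemma 9 then makes the events and the truncation unnecessary. Every lemma is proved here. We do not optimize constants.

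## 2 Preliminaries

### 2.1 Problem formulation

Let $K\ge2$. In round $t$ the environment fixes $\ell_t\in[0,1]^K$, possibly depending on the past. The learner plays $I_t$ and observes $\ell_{t,I_t}$. The pseudo-regret is
$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i^*}),\qquad i^*\in\arg\min_i\mathbb E\sum_{t=1}^T\ell_{t,i}.
$$
In the stochastic setting the $\ell_t$ are i.i.d. with mean $\mu$. We then write $\Delta_i=\mu_i-\mu_{i^*}$ and $\Delta=\min_{i\ne i^*}\Delta_i$.

### 2.2 Follow-the-Perturbed-Leader policy

Let $r_1,\dots,r_K$ be i.i.d. from a distribution $\mathcal D$ with density $f$, distribution function $F$ and tail $G=1-F$. For $\lambda\in\mathbb R^K$, the *winner* is the almost surely unique arm $I(\lambda)$ with the largest *score* $r_i-\lambda_i$. Put $\phi_i(\lambda)=\Pr[I(\lambda)=i]$. Throughout,
$$
\alpha>1,\qquad \beta=1/\alpha,\qquad \eta_t=cK^{\beta-1/2}/\sqrt t\quad(c>0),\qquad 1/\eta_0=0.
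$$

FTPL with geometric resampling (Neu and Bartók, 2016) starts from $\hat L_1=0$. In round $t$ it proceeds as follows.

1. Play $I_t=I(\eta_t\hat L_t)$ with fresh perturbations. The selection probabilities are $w_t=\phi(\eta_t\hat L_t)$.
2. Redraw the perturbations until $I_t$ wins again, and let $m_t$ be the number of redraws.
3. Set $\hat\ell_t=m_t\ell_{t,I_t}e_{I_t}$ and $\hat L_{t+1}=\hat L_t+\hat\ell_t$.

Let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Given also $I_t=i$, the count $m_t$ is geometric with parameter $w_{t,i}$. Hence
$$
\mathbb E_t[\hat\ell_t]=\ell_t,\qquad \mathbb E_t[\hat\ell_{t,i}^2]\le 2/w_{t,i}.\tag{1}
$$

### 2.3 Fréchet-type distributions

**Definition 1** (Lee et al., 2024). The class $\mathfrak D_\alpha$ consists of the distributions whose tail is regularly varying with index $-\alpha$ and which satisfy the following.

- **A1.** There is a density $f$, decreasing on some half-line $[z_0,\infty)$.
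- **A2.** The support is $[\nu,\infty)$ with $\nu\ge0$, and $f/G$ is bounded.
- **A3.** The quantiles $a_k=\inf\{x:G(x)\le1/k\}$ satisfy $A_lk^\beta\le a_k\le A_uk^\beta$ with $A_l,A_u>0$. The maximum $M_k$ of $k$ draws satisfies $\mathbb E[M_k/a_k]\le M$ and $\mathbb E[a_k/M_k]\le m$ for constants $M,m$.
- **A4.** $-xf'(x)/f(x)\to\alpha+1$, and $-f'/f$ is bounded almost everywhere.
- **A5.** $f/F$ is decreasing on the support.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\mathcal D$, and $a\asymp b$ if also $b\lesssim a$. Our only assumption is that $\mathcal D$ has a density supported in $[0,\infty)$ with
$$
f(x)\lesssim(1+x)^{-\alpha-1},\qquad G(x)\gtrsim(1+x)^{-\alpha}\qquad(x\ge0).\tag{T}
$$

**Lemma 2.** *Every distribution in $\mathfrak D_\alpha$ satisfies (T).*

The proof, in Appendix A, uses only A1, A2 and the quantile bounds of A3. Integrating the density bound in (T) gives $G(x)\asymp(1+x)^{-\alpha}$ for $x\ge0$. Consequently, for some constant $\rho=\rho(\mathcal D)$,
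$$
G(x)\lesssim x^{-\alpha}\ \ (x>0),\qquad G(x)\lesssim G(2x)\ \ (x\ge0),\qquad f\le\rho\,G^{1+\beta}\ \text{ on }\mathbb R.\tag{2}
$$

## 3 Main result

The following theorems hold for every $\mathcal D$ satisfying (T), and therefore on all of $\mathfrak D_\alpha$.

**Theorem 3.** *In the adversarial setting, for every $\alpha>1$ and $c>0$,*
$$
\mathcal R(T)\lesssim(c+c^{-1})\sqrt{KT}.
$$

This implies the main theorem of Lee et al. (2024), Theorem 4 in the arXiv version, whose bound is $C_1\sqrt{KT}+C_2\log(T+1)+MA_u\sqrt K/c$. Those authors expected that A5 could be weakened. Theorem 3 shows that it can be removed, together with A4.

**Theorem 4.** *In the stochastic setting with a unique optimal arm and $\alpha=2$,*
$$
\mathcal R(T)\lesssim(c+c^{-1})^2\sum_{i\ne i^*}\frac{1+\log T}{\Delta_i}.
$$

**Theorem 5.** *In the stochastic setting with a unique optimal arm, let $\tau=\frac{\alpha-2}{2(\alpha-1)}$ if $\alpha>2$ and $\tau=1-\frac\alpha2$ if $1<\alpha<2$. Then, with a constant depending only on $\mathcal D$ and $c$,*
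$$
\mathcal R(T)=O\Bigg(\frac1\tau\sum_{i\ne i^*}\frac{(T/K)^\tau}{\Delta_i^{1-2\tau}}+\frac K\Delta\Bigg).
$$

The exponent $1-2\tau$ equals $1/(\alpha-1)$ in the first case and $\alpha-1$ in the second. These are therefore Theorems 5 and 6 of Lee et al. (2024). Their statements leave implicit a $T$-independent term, which their proof bounds by a multiple of $K/\Delta^2$. Here that term is $K/\Delta$, and it is absent when $\alpha=2$.

## 4 Proof outline

This section states the lemmas and derives the theorems from them. The lemmas are proved in Appendices B–E. Whenever $\lambda$ is fixed, we abbreviate $w_i=\phi_i(\lambda)$.

### 4.1 Regret decomposition

Define the sensitivity $h_i$ of arm $i$, the *stability* $S$ and the *penalty* $P$ by
$$
h_i(\lambda)=\sup_{s>0}\frac{\phi_i(\lambda)-\phi_i(\lambda+se_i)}s,\qquad S(\lambda)=\sum_{i=1}^K\frac{h_i(\lambda)}{w_i},\qquad P(\lambda)=\mathbb E[r_{I(\lambda)}-r_{i^*}].
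$$

**Lemma 6.**
$$
\mathcal R(T)\le\sum_{t=1}^T\mathbb E\Big[\eta_tS(\eta_t\hat L_t)+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)P(\eta_t\hat L_t)\Big].
$$

This is the usual potential argument (Abernethy et al., 2015). As in Zhan et al. (2025), the stability term involves a single learning rate.

### 4.2 Stability term

Following Abernethy et al. (2015), we condition on the competitors of arm $i$. The arm wins when $r_i>Y_i$, which has conditional probability $U_i$, where
$$
Y_i=\lambda_i+\max_{j\ne i}(r_j-\lambda_j),\qquad U_i=G(Y_i).
$$
Thus $\phi_i(\lambda+se_i)=\mathbb E\,G(Y_i+s)$. Since $G$ is nonincreasing, (2) gives $G(y)-G(y+s)\le\rho s\,G(y)^{1+\beta}$. Therefore
$$
w_i=\mathbb E[U_i]>0,\qquad h_i\le\rho\,\mathbb E[U_i^{1+\beta}]\le\rho w_i.\tag{3}
$$

We would like to bound $\mathbb E[U_i^{1+\beta}]/\mathbb E[U_i]$ by $w_i^\beta$, but Jensen's inequality points the other way. The key observation is that the desired bound holds, up to a constant, after summing over the arms.

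**Lemma 7.** *If $\lambda_1\le\dots\le\lambda_K$, then*
$$
\sum_{i=2}^K\frac{\mathbb E[U_i^{1+\beta}]}{\mathbb E[U_i]}\lesssim\sum_{i=2}^Kw_i^\beta.
$$

### 4.3 Penalty term

**Lemma 8.** *For every $\lambda$, we have $P(\lambda)\lesssim\sum_{i\ne i^*}w_i^{1-\beta}$.*

### 4.4 Proof of Theorem 3

By concavity, $\sum_iw_i^a\le K^{1-a}$ for $0<a<1$. Relabeling the arms does not change $S$. We may therefore apply (3) to an arm with the smallest $\lambda_i$, and (3) with Lemma 7 to the others. This gives $S(\lambda)\lesssim1+K^{1-\beta}\le2K^{1-\beta}$. Lemma 8 gives $P(\lambda)\lesssim K^\beta$. Since
$$
0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{K^{1/2-\beta}}{c\sqrt t},\tag{4}
$$
Lemma 6 yields
$$
\mathcal R(T)\lesssim(c+c^{-1})\sum_{t=1}^T\sqrt{K/t}\le2(c+c^{-1})\sqrt{KT}.\qquad\blacksquare
$$

### 4.5 Proofs of Theorems 4 and 5

For the stochastic bounds, the stability of the leading arm must also be charged to the other arms.

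**Lemma 9.** *For every $\lambda$, we have $S(\lambda)\lesssim\sum_{i\ne i^*}w_i^\beta$.*

Lemmas 6, 8 and 9 together with (4) give, for some $C\lesssim c+c^{-1}$,
$$
\mathcal R(T)\le C\sum_{t=1}^T\frac1{\sqrt{Kt}}\sum_{i\ne i^*}\mathbb E\big[(Kw_{t,i})^\beta+(Kw_{t,i})^{1-\beta}\big].\tag{5}
$$
We now use the self-bounding argument of Zimmert and Seldin (2021). Write $\mathcal R=2\mathcal R-\mathcal R$. Bound the first term by (5), and express the second through the identity $\mathcal R(T)=\sum_t\sum_{i\ne i^*}\Delta_i\mathbb E[w_{t,i}]$.

For $\alpha=2$, completing the square gives
$$
\mathcal R(T)\le\sum_{t=1}^T\sum_{i\ne i^*}\mathbb E\Big[4C\sqrt{w_{t,i}/t}-\Delta_iw_{t,i}\Big]\le\sum_{t=1}^T\sum_{i\ne i^*}\frac{4C^2}{t\Delta_i}.
$$
This proves Theorem 4.

For $\alpha\ne2$, put $\gamma=\min(\beta,1-\beta)$, so that $\tau=\frac{1-2\gamma}{2(1-\gamma)}$. Using $x^\beta+x^{1-\beta}\le2x^\gamma+x$ and $\sum_iw_{t,i}=1$, we get
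$$
\mathcal R(T)\le\sum_{t=1}^T\sum_{i\ne i^*}\mathbb E\Big[\frac{4CK^{\gamma-1/2}}{\sqrt t}w_{t,i}^\gamma-\frac{\Delta_i}2w_{t,i}\Big]+\sum_{t=1}^T\Big(2C\sqrt{K/t}-\frac\Delta2\Big)_+.
$$
For $a,b>0$ and $x\ge0$, we have $ax^\gamma-bx\le a^{1/(1-\gamma)}b^{-\gamma/(1-\gamma)}$, because the left side is negative when $x>(a/b)^{1/(1-\gamma)}$. Each expectation is thus $O(K^{-\tau}t^{\tau-1}\Delta_i^{2\tau-1})$, and $\sum_{t\le T}t^{\tau-1}\le T^\tau/\tau$. Only rounds $t<16C^2K/\Delta^2$ contribute to the last sum, so it is at most $16C^2K/\Delta$. This proves Theorem 5. $\blacksquare$

## 5 Conclusion

The regret depends on the sensitivities of the arms only through the sum $S$, and this sum can be bounded without identifying the worst case for any single arm. Two polynomial bounds on the noise then suffice for inequality (5), which contains both the adversarial and the stochastic guarantees.

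## Appendix A. Details on Fréchet-type tails

**Proof of Lemma 2.** By continuity, $G(a_k)=1/k$ for $k\ge2$. If $a_k\le x<a_{k+1}$, then $G(x)\asymp1/k$, and $x\asymp k^\beta$ by A3. Also $G\ge1/2$ on $[0,a_2]$. Hence $G(x)\asymp(1+x)^{-\alpha}$ for all $x\ge0$.

For $x\ge\max(2z_0,1)$, A1 gives $f(x)\le(2/x)G(x/2)\lesssim(1+x)^{-\alpha-1}$. On the remaining bounded interval, $f\le f/G$ is bounded by A2. $\blacksquare$

## Appendix B. Proof for regret decomposition

**Proof of Lemma 6.** Consider the potential
$$
\Psi_t(L)=\mathbb E_r\max_i\Big\{\frac{r_i-r_{i^*}}{\eta_t}-(L_i-L_{i^*})\Big\}.
$$
Taking $i=i^*$ shows that $\Psi_t\ge0$, and $\Psi_0(0)=0$. For $t\ge1$ the maximum is attained at $I(\eta_tL)$. Using this arm as a candidate in $\Psi_{t-1}$ gives
$$
\Psi_t(L)-\Psi_{t-1}(L)\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)P(\eta_tL).
$$

For fixed $r$, the maximum is piecewise linear in $L_i$, with slope $\mathbf 1[i=i^*]-\mathbf 1[I(\eta_tL)=i]$. So for $s\ge0$,
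$$
\begin{aligned}
\Psi_t(L+se_i)-\Psi_t(L)&=s\mathbf 1[i=i^*]-\int_0^s\phi_i(\eta_tL+\eta_txe_i)\,dx\\
&\le\langle se_i,\,e_{i^*}-\phi(\eta_tL)\rangle+\tfrac12\eta_ts^2h_i(\eta_tL).
\end{aligned}
$$

Apply both inequalities with $L=\hat L_t$ and $se_i=\hat\ell_t$, and sum over $t$. The left sides telescope to $\Psi_T(\hat L_{T+1})\ge0$. Therefore
$$
\sum_{t=1}^T\langle\hat\ell_t,w_t-e_{i^*}\rangle\le\sum_{t=1}^T\Big[\frac{\eta_t}2\sum_i\hat\ell_{t,i}^2\,h_i(\eta_t\hat L_t)+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)P(\eta_t\hat L_t)\Big].
$$
Take expectations and use (1) on both sides. $\blacksquare$

## Appendix C. Regret bound for adversarial bandits: Stability

**Proof of Lemma 7.** Shift $\lambda$ so that $\lambda_1=0$. The function $G$ is continuous, $G(0)=1$ and $G(\infty)=0$. Hence there is a level $z>0$ at which the numbers
$$
p_i=G(z+\lambda_i)\qquad\text{satisfy}\qquad\sum_{i=1}^Kp_i=\tfrac12.
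$$
(This imitates the implicit normalization of Audibert and Bubeck, 2009.) Note that $p_1$ is the largest of them. Arm $i$ wins if its score is the only one above $z$. By independence and a union bound,
$$
w_i\ge p_i\Big(1-\sum_{j\ne i}p_j\Big)\ge p_i/2.\tag{6}
$$
Writing $Q_i=\mathbb E[U_i^{1+\beta}]/\mathbb E[U_i]$, it thus suffices to prove $\sum_{i\ge2}Q_i\lesssim\sum_{i\ge2}p_i^\beta$. Let $n\ge1$ be the number of arms with $\lambda_i\le z$.

**Far arms, $i>n$.** We have $Y_i\ge\lambda_i+r_1\ge\lambda_i>z$. By (2),
$$
U_i\le G(\lambda_i)\lesssim G(2\lambda_i)\le p_i.
$$
Hence $Q_i\lesssim p_i^\beta$. If $n=1$, the proof is complete.

**Near arms, $2\le i\le n$.** By (2), $p_i\ge G(2z)\gtrsim G(z)=p_1$. It follows that $w_i\gtrsim p_1$ by (6), and that $n\lesssim1/p_1$.

Since the $\lambda_j$ are sorted, $Y_i\ge\max_{j<i}r_j$. So $U_i\le\min_{j<i}G(r_j)$, a minimum of $i-1$ independent uniform variables on $[0,1]$. In particular,
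$$
\Pr[(i-1)U_i>x]\le e^{-x}\qquad(x\ge0),
$$
and each fixed moment of $(i-1)U_i$ is bounded by a constant. With $\theta=(1+\beta)/2<1$, Hölder's inequality gives
$$
\mathbb E[U_i^{1+\beta}]=\mathbb E[U_i^\theta\cdot U_i^\theta]\le(\mathbb E\,U_i)^\theta\big(\mathbb E\,U_i^{\theta/(1-\theta)}\big)^{1-\theta}\lesssim w_i^\theta(i-1)^{-\theta}.
$$
Divide by $w_i$ and sum:
$$
\sum_{i=2}^nQ_i\lesssim p_1^{\theta-1}\sum_{i=2}^n(i-1)^{-\theta}\lesssim p_1^{\theta-1}n^{1-\theta}\lesssim p_1^{2\theta-2}=p_1^{\beta-1}.
$$
Finally, arm 2 is near, so $p_1\lesssim p_2$ and
$$
\tfrac12=\sum_{i\ge1}p_i\lesssim\sum_{i\ge2}p_i\le p_1^{1-\beta}\sum_{i\ge2}p_i^\beta.
$$
Thus $p_1^{\beta-1}\lesssim\sum_{i\ge2}p_i^\beta$, as required. $\blacksquare$

## Appendix D. Regret bound for adversarial bandits: Penalty

**Proof of Lemma 8.** The difference $r_{I(\lambda)}-r_{i^*}$ vanishes when $i^*$ wins and is at most $r_{I(\lambda)}$ otherwise. By (2),
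$$
P(\lambda)\le\sum_{i\ne i^*}\int_0^\infty\Pr[I(\lambda)=i,\ r_i>x]\,dx\lesssim\sum_{i\ne i^*}\int_0^\infty\min(w_i,x^{-\alpha})\,dx=\frac\alpha{\alpha-1}\sum_{i\ne i^*}w_i^{1-\beta}.\qquad\blacksquare
$$

## Appendix E. Regret bound for stochastic bandits

**Proof of Lemma 9.** Relabel the arms so that $\lambda_1\le\dots\le\lambda_K$. By (2), the function $G^{-\beta}$ is $\beta\rho$-Lipschitz. It is also at least 1, so $G(y)^{-\beta}\le(1+\beta\rho s)G(y-s)^{-\beta}$ for $s\ge0$. Equivalently,
$$
G(y-s)\le(1+\beta\rho s)^\alpha G(y).
$$
Let $g(s)=1-\phi_1(\lambda+se_1)$, which is nondecreasing in $s$. Raising $\lambda_1$ by $s$ lowers each $Y_i$ with $i\ge2$ by at most $s$. Hence
$$
g(s)\le\sum_{i\ge2}\mathbb E\,G(Y_i-s)\le(1+\beta\rho s)^\alpha g(0).
$$
Since $x\mapsto x^\alpha$ is $\alpha$-Lipschitz on $[0,1]$,
$$
g(s)-g(0)\le\alpha\big(g(s)^\beta-g(0)^\beta\big)\le\rho s\,g(0)^\beta.
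$$
That is, $h_1\le\rho(1-w_1)^\beta$. Using this bound when $w_1\ge1/2$, and (3) otherwise, we obtain
$$
\frac{h_1}{w_1}\le2\rho(1-w_1)^\beta\le2\rho\sum_{i\ge2}w_i^\beta.
$$
Together with (3) and Lemma 7, this gives $S(\lambda)\lesssim\sum_{i\ge2}w_i^\beta$.

Exchanging $r_1$ and $r_{i^*}$ turns a win for $i^*$ into a win for arm 1, so $w_1\ge w_{i^*}$. Therefore $\sum_{i\ge2}w_i^\beta\le\sum_{i\ne i^*}w_i^\beta$. $\blacksquare$
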